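# How Small Can Semidefinite Relaxations of Max-k-Cut, Correlation Clustering and Sparsest Cut Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory used by Gaussian sampling-based SDP solvers is governed by the size of the relaxation. Shinde, Narayanan and Saunderson reduced this size to $n+|E|$ for Max-k-Cut and Max-Agree on a graph $G=(V,E)$ with $n$ vertices. We ask for the smallest possible size when the relaxation may be tailored to $G$ and may use arbitrary auxiliary variables. For every graph, and every ratio up to the best known guarantee, we determine it within a factor $\mathcal O(\log^2 n)$. For Max-k-Cut it jumps from about $n$ to about $|E|$ at the ratio $k/(2(k-1))$. For Max-Agree it jumps at $1/2$, and only the dissimilar edges count. In contrast, on some graphs of maximum degree three, every relaxation of weighted conductance with gap $n^{o(1)}$ has size $n^{2-o(1)}$. Our main tool also gives the optimal exponent in the lifting theorem of Lee, Raghavendra and Steurer.

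## 1 Introduction

Low-memory solvers for semidefinite programs (SDPs) avoid storing the matrix variable, but they keep a number for each of its rows and for each constraint. Shinde, Narayanan and Saunderson [16] therefore saved memory by changing the relaxation. For Max-k-Cut and Max-Agree, they kept only the inequalities indexed by edges. They also asked whether the SDP for sparsest cut admits a comparable simplification.

Deleting inequalities is only one way to shrink an SDP. One could also aggregate them, or encode many of them in a semidefinite block, since a block of order $n$ has about $n^2/2$ entries. In this paper, we determine how much all such reformulations can save.

**Definition 1.1.** A *relaxation of size $N$* of a finite set $\mathcal Y$ of vectors is a set $K\supseteq\mathcal Y$ that is an affine image of $\mathbb S^N_+\cap\mathcal L$, for some affine subspace $\mathcal L$.

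An SDP with a matrix variable of order $n$, $d$ inequalities and any number of equalities has size $n+d$. Our relaxations may depend on the graph in any way, and the edge weights enter only through the objective. Some such restriction is necessary, since a single inequality chosen with knowledge of the weights can make a relaxation exact.

### 1.1 Max-k-Cut

A labelling $x\in[k]^V$ has the cut vector $y(x)\in\{0,1\}^E$, where $y_{ij}(x)=\mathbb 1[x_i\ne x_j]$. A relaxation $K$ of these vectors has *ratio $\alpha$* if
$$\alpha\sup_{y\in K}\langle w,y\rangle\le\max_x\langle w,y(x)\rangle\qquad\text{for all }w\in\mathbb R^E_{\ge0}.$$
The relaxation of [16] is
$$y_{ij}=\tfrac{k-1}{k}(1-X_{ij}),\qquad X\succeq0,\quad \operatorname{diag}(X)=\mathbb 1,\quad X_{ij}\ge-\tfrac1{k-1}\ \ (ij\in E).\tag{k-Cut-Rel}$$
It has size $n+|E|$ and ratio $\alpha_k$, the constant of Frieze and Jerrum [9]. We put $\beta_k=\frac{k}{2(k-1)}$. For $k\ge3$ we have $\beta_k<\alpha_k$.

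### 1.2 Correlation clustering

Here $E$ is partitioned into similar edges $E^+$ and dissimilar edges $E^-$. A relaxation must contain the cut vectors of all clusterings. Its ratio is defined as above, using the Max-Agree objective
$$\sum_{e\in E^-}w_ey_e+\sum_{e\in E^+}w_e(1-y_e).$$
The relaxation of [16] has size $n+|E|$ and retains the ratio $0.766$ of [6]. The best known guarantee is now $0.7818$ [10].

### 1.3 Sparsest cut

We study the conductance version of sparsest cut, whose only input is again a vector of edge weights. A set $S\subseteq V$ has a cut vector $y(S)$ indexed by all pairs of vertices. For nonzero $w\in\mathbb R_{\ge0}^E$, let $d_i$ be the weighted degrees, let $\mathrm{vol}=\sum_id_i$, and put
$$\mathrm{cap}_w(y)=\sum_{ij\in E}w_{ij}y_{ij},\qquad \mathrm{dem}_w(y)=\frac1{\mathrm{vol}}\sum_{i<j}d_id_jy_{ij}.$$
Let $\Phi(w)$ be the minimum of $\mathrm{cap}_w/\mathrm{dem}_w$ over cuts with positive demand. It is within a factor two of the conductance. A relaxation $K$ of the cut vectors has *gap $g\geq 1$* if
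$$g\cdot\mathrm{cap}_w(y)\ge\Phi(w)\,\mathrm{dem}_w(y)\qquad\text{for all }y\in K\text{ and all }w.\tag{1.1}$$
For entrywise nonnegative $K$, this is the usual bound on the integrality gap. Nonnegativity can always be enforced with one more block of order $n$. The relaxation of Arora, Rao and Vazirani [2] has gap $\mathcal O(\sqrt{\log n})$ and uses $\Theta(n^3)$ triangle inequalities.

### 1.4 Contributions

In the first two results, $G$ has no isolated vertices, and the implied constants depend only on $k$ and $\alpha$.

**The smallest relaxation of Max-k-Cut.** On every graph, (k-Cut-Rel) has optimal size up to logarithmic factors. Nearly the same size is needed for any ratio above $\beta_k$.

**Proposition 1.1.** *Fix $k\ge3$ and $\alpha$. Let $N$ be the smallest size of a relaxation of Max-k-Cut on $G$ with ratio $\alpha$.*

1. *If $0<\alpha\le\beta_k$, then $\Omega(n/\log^2n)\le N\le n$.*
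2. *If $\beta_k<\alpha\le\alpha_k$, then $\Omega(|E|/\log^2n)\le N\le n+|E|$.*

**The smallest relaxation of Max-Agree.** The inequalities that [16] keeps on similar edges can be removed. What remains is nearly optimal.

**Proposition 1.2.** *Fix $\alpha$. Let $N$ be the smallest size of a relaxation of Max-Agree on $G=(V,E^+\cup E^-)$ with ratio $\alpha$.*

1. *If $0<\alpha\le1/2$, then $\Omega(n/\log^2n)\le N\le n$.*
2. *If $1/2<\alpha\le0.7818$, then $\Omega((n+|E^-|)/\log^2n)\le N\le n+|E^-|$.*

**Triangle inequalities have no sparse substitute.** For conductance, a sparse graph can require almost as large a relaxation as the complete graph.

**Proposition 1.3.** *For all large $n$, there is an explicit graph $G_n$ with $n$ vertices and maximum degree three on which every relaxation with gap $g$ has size at least*
$$\frac{n^2}{g^{12}\,2^{\mathcal O(\sqrt{\log n}\,\log\log n)}}.$$

Thus size $n^{2-\gamma}$ forces gap $n^{\gamma/12-o(1)}$. The exponent $2$ is optimal, because size $n^2$ suffices for gap $\mathcal O(\sqrt{\log n})$ on every graph (Section 5). In our model, this answers the conductance form of the closing question of [16] negatively.

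**Lifting with the optimal exponent.** For $f:[k]^m\to\mathbb R_{\ge0}$, the pattern matrix $M_n^f$ has entries $f(x_S)$, indexed by the $m$-subsets $S\subseteq[n]$ and the points $x\in[k]^n$. Its psd rank is the least order of matrices $P_S,Q(x)\succeq0$ with $f(x_S)=\langle P_S,Q(x)\rangle$.

**Proposition 1.4.** *Let $d\ge1$. If $f$ is not a sum of squares of functions of degree less than $d$, then*
$$\operatorname{rank}_{\rm psd}(M_n^f)=\Omega_f\big((n/\log n)^d\big).$$

For Boolean variables and $f$ of sum-of-squares degree $2d$, Lee, Raghavendra and Steurer [13, Theorem 1.8] proved
$$\Omega_f\big((n/\log n)^{(d-1)/2}\big)\le\operatorname{rank}_{\rm psd}(M^f_n)\le1+n^d.$$
Proposition 1.4 shows that their upper bound has the correct exponent.

### 1.5 Literature review

**Lower bounds on SDP size.** The link between relaxations and psd factorizations is due to [8, 11], and the rescaling of factorizations to [4]. The closest work to ours is [13], which extends the entropy and random restriction method of [5] from linear to semidefinite programs. We follow its plan of turning a small factorization into a low-degree sum of squares. Its loss in the exponent matters here. For Max-k-Cut on the complete graph, the bound quoted above is weaker than the bound $\Omega(\sqrt{|E|})$ obtained by counting dimensions. We avoid the loss by constructing a square root one coordinate at a time. The entropy estimate for a single coordinate is in the spirit of Nayak's bound for random access codes [14].

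Recent work proves exponential lower bounds on SDP size [12, 15, 17]. In particular, Kothari and Lin [12] improve the dependence of [13] on the norm of the pseudo-density. To our knowledge, these results do not determine the exponent for a fixed $f$, or give the bounds above for a prescribed graph. We do not use them.

**Sparsest cut.** Braun, Pokutta and Roy [3] prove that small LPs and SDPs cannot approximate sparsest cut with general demands too closely. Proposition 1.3 concerns the much larger gaps that polynomial-size SDPs do attain. Primal-dual algorithms such as [1] choose inequalities after seeing the weights, and so lie outside our model.

### 1.6 Outline

Section 2 presents the main tool and its consequence, Proposition 1.4. Sections 3, 4 and 5 apply the tool to Max-k-Cut, Max-Agree and sparsest cut. Section 6 discusses the scope of the results. The proofs are in the appendix.

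**Notations.** Logarithms are natural unless a base is shown, and points of $[k]^n$ are uniformly distributed. Fix an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{k-1}$ of the real functions on $[k]$. For $\sigma\in\{0,\dots,k-1\}^T$, put $\chi_\sigma(x)=\prod_{i\in T}\chi_{\sigma_i}(x_i)$. Its degree $|\sigma|$ is the size of the support of $\sigma$.

For a matrix-valued function $R$ on $[k]^T$, let $R_A$ be the part of its expansion in the $\chi_\sigma$ for which $\sigma$ has support exactly $A$. We write $\|R\|^2=\mathbb E_x\|R(x)\|_F^2$, so that $\|R\|^2=\sum_A\|R_A\|^2$.

## 2 Low-Degree Square Roots

We first record the standard factorization, with a convenient scaling.

**Lemma 2.1.** *Let $x$ range over a finite set.*

1. *Let $K$ have size $N$ and contain the points $y(x)$, and let $(a_s)$ be affine functions that are nonnegative on $K$. Then $a_s(y(x))=\langle P_s,Q(x)\rangle$ for some $P_s,Q(x)\in\mathbb S_+^{N+1}$.*
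2. *Any factorization $f_s(x)=\langle P_s,Q(x)\rangle$ in $\mathbb S^N_+$ can be replaced by one with $\operatorname{Tr}Q(x)\le1$ and $P_s\preceq N(\max f_s)I$.*

The next theorem is our main tool. After all but a random inverse-logarithmic fraction of the coordinates are averaged out, $Q$ has a square root whose degree has bounded moments.

**Theorem 2.2.** *Let $n,k\ge2$ and $p\ge1$ be integers, and let $Q:[k]^n\to\mathbb S^N_+$ satisfy $\operatorname{Tr}Q(x)\le1$ for all $x$. Let $T\subseteq[n]$ contain each index independently with probability*
$$\kappa\le\frac1{2^{p+2}(p+1)\log(knN)}.$$
*For each $T$ there is a function $R$ on $[k]^T$, whose values are matrices with $N$ columns, such that*
$$R(x_T)^\top R(x_T)=\mathbb E[Q\mid x_T]\qquad\text{and}\qquad\mathbb E_T\sum_{A\subseteq T}(1+|A|)^p\|R_A\|^2\le2.$$

The matrices $R(x_T)$ are rectangular in general. The function $R$ is chosen before the objective, so one square root serves all edges, or all paths, of a given graph.

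### 2.1 From square roots to sums of squares

Let $\mathcal A$ be a family of subsets of a set $S$. Let $\Sigma(\mathcal A)$ be the cone of sums of squares of functions in $\operatorname{span}\{\chi_\sigma:\operatorname{supp}\sigma\in\mathcal A\}$. This cone is closed, since the mean of a sum of squares is the trace of its Gram matrix. Put
$$\operatorname{dist}(f,\mathcal A)=\min_{s\in\Sigma(\mathcal A)}\mathbb E|f-s|.$$

**Lemma 2.3.** *Let $f(x)=\langle P,Q(x)\rangle$ depend only on $x_S$, with $0\le f\le B$ and $0\preceq P\preceq NB\,I$. If $S\subseteq T$ and $R^\top R=\mathbb E[Q\mid x_T]$, then*
$$\sum_{A:\ A\cap S\notin\mathcal A}\|R_A\|^2\ \ge\ \frac{\operatorname{dist}(f,\mathcal A)^2}{4NB^2}.\tag{2.1}$$

Each of our lower bounds averages (2.1) over a family of sets $S$ and bounds the left side by Theorem 2.2. Taking all $m$-subsets of $T$ gives Proposition 1.4 (Appendix A.4).

## 3 Application to Max-k-Cut

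If all the weight lies on one edge $e$, ratio $\alpha$ says that $\alpha y_e\le1$ on $K$. For $\alpha>\beta_k$, the slack of this inequality is not a sum of squares of degree-one functions. Each edge then contributes separately to the size.

**Lemma 3.1.** *Let $k\geq2$ and $\alpha\in(0,1]$, and let $K\subseteq\mathbb R^E$ be a relaxation of size $N$ of the vectors $y(x)$, $x\in[k]^V$. Put $L=(288k\log(kn))^2$.*

1. *If $\alpha>\beta_k$ and $\alpha y_e\le1$ on $K$ for all $e$ in a set $F\subseteq E$, then $N+1\ge(\alpha-\beta_k)^2|F|/L$.*
2. *If every vertex lies on an edge $e$ for which one of $\alpha y_e\le1$ and $\alpha(1-y_e)\le1$ is valid on $K$, then $N+1\ge\alpha^2n/L$.*

The threshold $\beta_k$ is attained without any inequalities.

**Lemma 3.2.** *Let $k\ge3$, $X\succeq0$ and $\operatorname{diag}(X)=\mathbb 1$. There is a random partition into at most $k$ parts that separates each pair $i,j$ with probability at least $(1-X_{ij})/2$.*

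Since $(1-X_{ij})/2=\beta_ky_{ij}$, removing all edge inequalities from (k-Cut-Rel) leaves a relaxation of size $n$ with ratio $\beta_k$. Together with Lemma 3.1 and the guarantee for (k-Cut-Rel), this proves Proposition 1.1.

## 4 Application to Max-Agree

Consider the relaxation
$$y_{ij}=1-X_{ij},\qquad X\succeq0,\quad\operatorname{diag}(X)=\mathbb 1,\quad X_{ij}\ge0\ \ (ij\in E^-).\tag{MA-Neg}$$

**Lemma 4.1.** *The relaxation (MA-Neg) has size $n+|E^-|$ and ratio $0.7818$. Without its edge inequalities, it has size $n$ and ratio $1/2$.*

Conversely, ratio $\alpha$ implies $\alpha y_e\le1$ for $e\in E^-$ and $\alpha(1-y_e)\le1$ for $e\in E^+$. A relaxation of Max-Agree contains the $k$-cut vectors for every $k$. Lemma 3.1(2) therefore gives $N=\Omega(n/\log^2n)$.

If $\alpha=1/2+\gamma$ with $\gamma>0$, take $k=\lceil1/\gamma\rceil+1$, so that $\alpha-\beta_k\ge\gamma/2$. Lemma 3.1(1) with $F=E^-$ gives $N=\Omega(|E^-|/\log^2n)$. This proves Proposition 1.2.

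## 5 Application to Sparsest Cut

Size $n^2$ suffices to enforce all triangle inequalities. For $x\in\{\pm1\}^n$, the triangle slack $s=(1-x_ix_j)(1-x_jx_l)$ satisfies $s=s^2/4$. It is therefore nonnegative in the moment relaxation indexed by $1$ and the products $x_ix_j$, which has size $1+\binom n2$. The principal submatrix indexed by the products $x_1x_i$ also enforces $X\succeq0$.

For the lower bound, we construct a sparse graph whose paths spread over almost all pairs of vertices.

**The graph.** For integers $b,r\ge1$, put
$$\Delta=2^b,\qquad q=\Delta^b,\qquad\ell=2^{11}rb.$$
Let $\mathcal B$ be the layered de Bruijn digraph on $[\ell]\times[\Delta]^b$, with arcs
$$(t,\,a_1\dots a_b)\to(t+1,\,a_2\dots a_bc),\qquad c\in[\Delta],\ t<\ell.$$
Each vertex of layer $t$ is joined to each vertex of layer $t+b$ by exactly one directed path.

Replace every vertex of $\mathcal B$ by a path on $2\Delta$ vertices, called its *cloud*. Replace every arc by an edge between the two clouds, using each cloud vertex for at most one arc. The resulting graph $H(b,r)$ has $2\Delta\ell q$ vertices and maximum degree three.

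A labelling $x\in\{0,1\}^{V(\mathcal B)}$ defines the cut $S(x)$ formed by the clouds labelled $1$. A *full path* is a directed path $\omega=(v_1,\dots,v_\ell)$ of $\mathcal B$ through all the layers.

**Weights supported on a path.** For $z\in\{0,1\}^\ell$, let $\operatorname{br}(z)$ count the indices $t$ with $z_t\ne z_{t+1}$. We consider functions of the form
$$f(z)=g'\operatorname{br}(z)-m(z)(1-m(z)),\qquad m(z)=\sum_t\pi_tz_t,\tag{5.1}$$
where $0\le g'\le r$ and $\pi$ is a probability vector with every $\pi_t\ge1/(2\ell)$.

**Lemma 5.1.** *Let $K$ have gap $g\le r$ on a graph containing $H(b,r)$. For each full path $\omega$, some affine function that is nonnegative on $K$ takes the value $f_\omega(x_\omega)$ at $y(S(x))$, where $f_\omega$ has the form (5.1).*

**Short windows cannot certify the gap.** Let $\mathcal A_b$ consist of the empty set and the sets $A\subseteq[\ell]$ with $\max A-\min A<b$.

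**Lemma 5.2.** *Every $f$ of the form (5.1) satisfies $\operatorname{dist}(f,\mathcal A_b)\ge2^{-24}/(r\ell^24^b)$.*

**Distant pairs are rarely on the same path.** Call $T\subseteq V(\mathcal B)$ *$\kappa$-rich* if it contains at least $\kappa q/2$ vertices of the first layer, and at least $\kappa\Delta/2$ out-neighbours of every vertex outside the last layer.

**Lemma 5.3.** *Let $0<\kappa\le1$, let $T$ be $\kappa$-rich, and put $\theta=(2/\kappa)^b/q$. There is a distribution on full paths inside $T$ under which any two vertices at least $b$ layers apart are both visited with probability at most $\theta^2$.*

By Lemmas 2.3 and 5.2, every full path inside $T$ forces $R$ to have weight on sets containing two distant vertices of that path. By Lemma 5.3, one such pair serves only a $\theta^2$ fraction of the paths. Appendix A.11 combines these facts to prove Proposition 1.3.

## 6 Discussion

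Keeping one inequality per edge is nearly the most economical way to obtain the Frieze–Jerrum ratio from an SDP, on every graph. The same holds for Max-Agree with one inequality per dissimilar edge. For conductance, a solver whose memory is proportional to the size of the relaxation needs $n^{2-o(1)}$ memory for any polylogarithmic gap, even at maximum degree three.

These statements concern the bounds certified by relaxations whose feasible sets do not depend on the weights. They are not space lower bounds for general algorithms. The sparsification step of [16] does read the weights, and Proposition 1.1 shows that this is necessary in order to go substantially below $|E|$.

**Remaining questions.** We do not know whether the logarithmic factors in Propositions 1.1, 1.2 and 1.4 can be removed, and we have not optimized the exponent $12$. Our sparsest cut instances place all the demand on one path of clouds, so Proposition 1.3 does not cover uniform demands.

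## References

1. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 2016.
2. S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.
3. G. Braun, S. Pokutta, A. Roy. Strong reductions for extended formulations. arXiv:1512.04932.
4. J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. arXiv:1305.3268.
5. S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016.
6. M. Charikar, V. Guruswami, A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 2005.
7. E. de Klerk, D. Pasechnik, J. Warners. On approximate graph colouring and MAX-k-CUT algorithms based on the ϑ-function. *J. Comb. Optim.*, 2004.
8. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.
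9. A. Frieze, M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 1997.
10. D. García-Soriano, A. Miyauchi. Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453.
11. J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
12. P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
13. J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015; arXiv:1411.6317.
14. A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.
15. OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
16. N. Shinde, V. Narayanan, J. Saunderson. Memory-efficient approximation algorithms for Max-k-Cut and correlation clustering. arXiv:2110.00779.
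17. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

## A Proofs

### A.1 Proof of Lemma 2.1

**Factorization.** Write $K=\Pi(\mathbb S_+^N\cap\mathcal L)$ with $\Pi$ affine. After passing to the smallest face of $\mathbb S_+^N$ containing $\mathbb S_+^N\cap\mathcal L$, we may assume that $\mathcal L$ contains a positive definite matrix. Strong duality then gives $P'_s\succeq0$ and $\nu_s\ge0$ with
$$a_s(\Pi(Z))=\langle P'_s,Z\rangle+\nu_s\qquad(Z\in\mathcal L).$$
Choose a feasible preimage $Z(x)$ of $y(x)$. Take $Q(x)=Z(x)\oplus1$ and $P_s=P_s'\oplus\nu_s$, padding with zeros if necessary.

**Scaling.** Restrict to the span of the ranges of the $Q(x)$. Let $r\le N$ be its dimension; the case $r=0$ is trivial. Let $Z\succ0$ maximize the determinant over the convex hull of the $Q(x)$. First-order optimality gives $\operatorname{Tr}(Z^{-1}Q(x))\le r$ for all $x$.

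Replace $Q(x)$ by $Z^{-1/2}Q(x)Z^{-1/2}/r$ and $P_s$ by $rZ^{1/2}P_sZ^{1/2}$. The inner products are unchanged. The new $Q(x)$ has trace at most $1$, and the new $P_s$ has trace $r\langle P_s,Z\rangle\le N\max f_s$. ∎

### A.2 Proof of Theorem 2.2

We use the following form of Klein's inequality. For $X\succeq0$ and $Y\succ0$,
$$\operatorname{Tr}(X\log X-X\log Y-X+Y)\ge\|X^{1/2}-Y^{1/2}\|_F^2.\tag{A.1}$$
To verify it, take orthonormal eigenbases $(u_i)$ of $X$ and $(v_j)$ of $Y$. Each side is the sum, with weights $\langle u_i,v_j\rangle^2$, of the same expression in a pair of eigenvalues $\lambda,\nu$. The scalar inequality follows from $\log\sqrt{\lambda/\nu}\ge1-\sqrt{\nu/\lambda}$, and is an equality when $\lambda=0$.

**The invariant.** Let $T_t=T\cap[t]$. For $z\in[k]^{T_t}$, let $U_t(z)$ be the block column with blocks
$$(1+|\sigma|)^{-p/2}\chi_\sigma(z)\,I_N,\qquad\sigma\in\{0,\dots,k-1\}^{T_t}.$$
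Let $D_t$ be the diagonal matrix equal to $|\sigma|I_N$ on block $\sigma$. We construct matrices $\Gamma_t(y)\succeq0$, for $y\in[k]^{\{t+1,\dots,n\}}$, that depend on $T$ only through $T_t$ and satisfy
$$U_t(z)^\top\Gamma_t(y)U_t(z)=\mathbb E[Q\mid x_{T_t}=z,\ x_{>t}=y].\tag{A.2}$$
We start with $\Gamma_0=Q$.

By orthonormality, $\mathbb E_zU_tU_t^\top=(I+D_t)^{-p}$. Taking the trace in (A.2) and averaging over $z$ therefore gives
$$\operatorname{Tr}\Gamma_t(y)\le(1+n)^p\qquad\text{for all }y.\tag{A.3}$$

**Step $t$.** Write $\Gamma(u,y)=\Gamma_{t-1}(u,y)$, where $u=x_t$. Put $\bar\Gamma(y)=\mathbb E_u\Gamma(u,y)$ and $D=D_{t-1}$. Expand the symmetric square root as
$$\Gamma(u,y)^{1/2}=\sum_{c=0}^{k-1}\chi_c(u)M_c(y).$$
The matrices $M_c$ are symmetric, and $\sum_cM_c^2=\bar\Gamma$.

If $t\notin T$, set $\Gamma_t=\bar\Gamma$. Then (A.2) follows by averaging over $u$.

If $t\in T$, let $W=(D+2I)^p(D+I)^{-p}$ and set
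$$F=\big[\,M_0,\ M_1W^{1/2},\ \dots,\ M_{k-1}W^{1/2}\,\big],\qquad\Gamma_t=F^\top F.$$
The $c$-th group of columns corresponds to the indices $(\sigma,c)$. By the choice of $W$,
$$F(y)\,U_t(z,u)=\sum_c\chi_c(u)M_c(y)\,U_{t-1}(z)=\Gamma(u,y)^{1/2}U_{t-1}(z),$$
so (A.2) holds again.

**Three potentials.** Let $\varphi(s)=s\log s-s$, with $\varphi(0)=0$, and define
$$\tau_t=\mathbb E_y\operatorname{Tr}\Gamma_t,\qquad\delta_t=\mathbb E_y\operatorname{Tr}(D_t\Gamma_t),\qquad\psi_t=\mathbb E_y\operatorname{Tr}\varphi(\Gamma_t).$$
Initially $\tau_0\le1$, $\delta_0=0$ and $\psi_0\le0$. Put
$$J_t=\mathbb E_{u,y}\operatorname{Tr}\varphi(\Gamma)-\mathbb E_y\operatorname{Tr}\varphi(\bar\Gamma).$$
This number depends only on $T_{t-1}$.

The mean $M_0$ is the best approximation to $\Gamma^{1/2}$ in mean square that does not depend on $u$. Applying (A.1) on the range of $\bar\Gamma$, which contains the range of $\Gamma$, we get
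$$\sum_{c\ge1}\mathbb E_y\operatorname{Tr}M_c^2\ \le\ \mathbb E_{u,y}\|\Gamma^{1/2}-\bar\Gamma^{1/2}\|_F^2\ \le\ J_t.\tag{A.4}$$

**Change in the potentials.** If $t\notin T$, then $\tau$ and $\delta$ are unchanged, and $\psi_t=\psi_{t-1}-J_t$.

Suppose that $t\in T$. For $a\ge0$, convexity gives $(1+\frac1{a+1})^p\le1+\frac{2^p-1}{a+1}$. Hence
$$0\preceq W-I\preceq2^pI\qquad\text{and}\qquad(D+I)W-D\preceq2^pI.$$
With (A.4), these imply
$$\tau_t-\tau_{t-1}=\sum_{c\ge1}\mathbb E_y\operatorname{Tr}\big((W-I)M_c^2\big)\le2^pJ_t,$$
$$\delta_t-\delta_{t-1}=\sum_{c\ge1}\mathbb E_y\operatorname{Tr}\big(((D+I)W-D)M_c^2\big)\le2^pJ_t.$$

The matrix $\Gamma_t=F^\top F$ has the same nonzero eigenvalues as
$$FF^\top=\bar\Gamma+Z,\qquad Z=\sum_{c\ge1}M_c(W-I)M_c\succeq0.$$
Each ordered eigenvalue of $\bar\Gamma+Z$ is at least the corresponding eigenvalue of $\bar\Gamma$, and is at most $(1+n)^p$ by (A.3). On this range $\varphi'=\log$ is at most $p\log(1+n)$. Therefore
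$$\operatorname{Tr}\varphi(\Gamma_t)\le\operatorname{Tr}\varphi(\bar\Gamma)+p\log(1+n)\operatorname{Tr}Z.$$
Since $\mathbb E_y\operatorname{Tr}Z=\tau_t-\tau_{t-1}$, we obtain
$$\psi_t\le\psi_{t-1}-J_t+2^pp\log(1+n)\,J_t.$$

**Summing the changes.** Let $J=\mathbb E_T\sum_tJ_t$, which is finite. The event $t\in T$ has probability $\kappa$ and is independent of $J_t$. Thus
$$\mathbb E\tau_n\le1+2^p\kappa J,\qquad\mathbb E\delta_n\le2^p\kappa J,\qquad\mathbb E\psi_n\le-J+2^p\kappa J\,p\log(1+n).\tag{A.5}$$

For a lower bound on $\psi_n$, apply (A.1) with $X=\Gamma_n$ and the diagonal matrix $Y=N^{-1}(kn)^{-D_n}$. Since $\operatorname{Tr}Y=(1+\frac{k-1}{kn})^{|T|}\le e$, this gives
$$\psi_n\ge-\tau_n\log N-\delta_n\log(kn)-e.$$
Put $\Lambda=\log(knN)\ge\log4$. Combining the last inequality with (A.5) gives
$$J\le e+\log N+2^p(p+1)\kappa\Lambda J\le3\Lambda+J/4.$$
Hence $J\le4\Lambda$, and $\mathbb E\tau_n\le1+2^{p+2}\kappa\Lambda\le2$.

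**The square root.** Set $R(z)=\Gamma_n^{1/2}U_n(z)$. By (A.2), $R^\top R=\mathbb E[Q\mid x_T]$. The coefficient of $\chi_\sigma$ in $R$ is block column $\sigma$ of $\Gamma_n^{1/2}$, divided by $(1+|\sigma|)^{p/2}$. Therefore
$$\sum_A(1+|A|)^p\|R_A\|^2=\operatorname{Tr}\Gamma_n=\tau_n.\qquad∎$$

### A.3 Proof of Lemma 2.3

Let $\mu$ be the left side of (2.1), and put
$$h=RP^{1/2},\qquad h'=\sum_{A:\ A\cap S\in\mathcal A}R_AP^{1/2}.$$
Since $S\subseteq T$, we have $\|h(x_T)\|_F^2=\mathbb E[f\mid x_T]=f(x_S)$. Orthogonality gives $\|h'\|^2\le\|h\|^2\le B$ and $\|h-h'\|^2\le NB\mu$.

Let $s(x_S)$ be the average of $\|h'(x_T)\|_F^2$ over $x_{T\setminus S}$. For fixed $x_{T\setminus S}$, every entry of $h'$ is a combination of the $\chi_\sigma$ with support in $\mathcal A$. Thus $s\in\Sigma(\mathcal A)$. By the Cauchy–Schwarz inequality,
$$\mathbb E|f-s|\le\|h-h'\|\,(\|h\|+\|h'\|)\le2B\sqrt{N\mu}.\qquad∎$$

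### A.4 Proof of Proposition 1.4

Let $N$ be the psd rank. We may assume that $n$ is large and $N\le n^d$. Scale the factorization by Lemma 2.1(2). Apply Theorem 2.2 with $p=d$ and the largest allowed $\kappa$, which is $\Theta(1/\log n)$.

By the inequalities of Markov and Chebyshev, some $T$ satisfies
$$|T|\ge\kappa n/2\ge m\qquad\text{and}\qquad\sum_A(1+|A|)^d\|R_A\|^2\le4.$$
Let $S$ be a uniformly random $m$-subset of $T$. Then $\Pr(|A\cap S|\ge d)\le|A|^d(m/|T|)^d$. Hence some $S$ satisfies
$$\sum_{A:\ |A\cap S|\ge d}\|R_A\|^2\le4\Big(\frac{2m}{\kappa n}\Big)^d.$$
Let $\mathcal A$ consist of the subsets of $S$ of size less than $d$. By hypothesis, $\operatorname{dist}(f,\mathcal A)$ is a positive constant. Lemma 2.3 now gives $N=\Omega_f((\kappa n)^d)$. ∎

### A.5 Proof of Lemma 3.1

Both claims are immediate if $N+1>n^2$, so assume otherwise. Factor the slacks of the given inequalities by Lemma 2.1. On labellings, these slacks lie in $[0,1]$. Apply Theorem 2.2 with $p=2$ and $\kappa=1/(144\log(kn))$. Note that $L=4k^2/\kappa^2$.

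**Part 1.** Put $\gamma=\alpha-\beta_k$. The slack for $e=ij$ is $f=1-\alpha\mathbb 1[x_i\ne x_j]$. Take $\mathcal A=\{\emptyset,\{i\},\{j\}\}$ and the test function
$$\Psi=2-k\,\mathbb 1[x_i=x_j]=1-\sum_{c\ge1}\chi_c(x_i)\chi_c(x_j).$$
For $h=h_0+\sum_{c\ge1}(u_c\chi_c(x_i)+v_c\chi_c(x_j))$, we have
$$\mathbb E[\Psi h^2]=h_0^2+\sum_c(u_c-v_c)^2\ge0.$$
On the other hand, $\mathbb E[\Psi f]=1-\alpha/\beta_k\le-\gamma$. Since $|\Psi|\le k$, it follows that $\operatorname{dist}(f,\mathcal A)\ge\gamma/k$.

By Lemma 2.3, each $e\in F$ with $e\subseteq T$ satisfies
$$\sum_{A\supseteq e}\|R_A\|^2\ge\frac{\gamma^2}{4k^2(N+1)}.$$
A set $A$ contains at most $(1+|A|)^2/2$ edges. Summing over these edges and averaging over $T$ gives
$$\kappa^2|F|\cdot\frac{\gamma^2}{4k^2(N+1)}\le1,$$
which is the claim.

**Part 2.** For each vertex $i$, choose an edge $ij$ as in the hypothesis, and let $f$ be its slack. Take $\mathcal A=\{\emptyset,\{j\}\}$ and $\Psi=1-k\,\mathbb 1[x_i=x_j]$. Then $\Psi$ is orthogonal to every function of $x_j$, and $|\Psi|\le k-1$. For either form of the slack, $|\mathbb E[\Psi f]|=\alpha(k-1)/k$. Thus $\operatorname{dist}(f,\mathcal A)\ge\alpha/k$.

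Whenever $i,j\in T$, Lemma 2.3 gives
$$\sum_{A\ni i}\|R_A\|^2\ge\frac{\alpha^2}{4k^2(N+1)}.$$
Sum over these $i$, use $|A|\le(1+|A|)^2/2$, and average over $T$ as before. ∎

### A.6 Proof of Lemma 3.2

Write $\rho=X_{ij}=\cos\vartheta$ with $\vartheta\in[0,\pi]$.

**The case $k\ge4$.** Round with two independent random hyperplanes. By concavity, $\cos(\vartheta/2)\ge1-\vartheta/\pi$. The pair therefore stays together with probability
$$(1-\vartheta/\pi)^2\le\cos^2(\vartheta/2)=(1+\rho)/2.$$

**The case $k=3$.** Use Frieze–Jerrum rounding. The pair stays together with probability [7]
$$P(\rho)=\frac13+\frac3{4\pi^2}\big(\arccos^2(-\rho)-\arccos^2(\rho/2)\big).$$
This function is a power series in $\rho$ with nonnegative coefficients [9, 10]. For $\rho\ge0$, convexity gives $P(\rho)\le(1+2\rho)/3\le(1+\rho)/2$.

Now let $\rho\le0$. Since $(1-\cos s)/s^2$ decreases on $(0,\pi/2]$, we have $\arccos^2(-\rho)\le\frac{\pi^2}4(1+\rho)$. Since $|\arccos'|\le2/\sqrt3$ on $[-1/2,0]$, we have $\arccos(\rho/2)=2\pi/3-t$ with $0\le t\le(1+\rho)/\sqrt3$. Using $(2\pi/3-t)^2\ge4\pi^2/9-4\pi t/3$, we conclude that
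$$P(\rho)\le\Big(\frac3{16}+\frac1{\pi\sqrt3}\Big)(1+\rho)\le\frac{1+\rho}2.\qquad∎$$

### A.7 Proof of Lemma 4.1

Every clustering gives the feasible matrix $X_{ij}=\mathbb 1[i,j\text{ are in the same cluster}]$. Suppose that a rounding keeps a pair with $X_{ij}=\rho$ together with probability $P(\rho)$. It proves ratio $\alpha$ if $P(\rho)\ge\alpha\rho$ on similar edges and $1-P(\rho)\ge\alpha(1-\rho)$ on dissimilar edges.

The analysis of [10, Theorem 4.5] establishes both inequalities for all $\rho\in[0,1]$ and $\alpha=0.7818$, using a mixture of Frieze–Jerrum roundings with four and five parts. The first inequality is trivial for $\rho<0$. So the constraint $\rho\ge0$ is needed only on $E^-$.

Without the edge inequalities, use two random hyperplanes. Appendix A.6 gives $1-P(\rho)\ge(1-\rho)/2$ for all $\rho$. For $\rho\ge0$,
$$P(\rho)=\Big(\frac12+\frac{\arcsin\rho}\pi\Big)^2\ge\frac{2\rho}\pi\ge\frac\rho2,$$
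and $P(\rho)\ge\rho/2$ is again trivial for $\rho<0$. ∎

### A.8 Proof of Lemma 5.1

Give weight $1$ to the edges inside the clouds of $\omega$ and to the $\ell-1$ edges that represent its arcs. Give weight $0$ to all other edges. The support of $w$ is a tree, and $\mathrm{vol}=4\Delta\ell-2$.

Each cloud of $\omega$ has volume at least $4\Delta-1$, so its share $\pi_t$ of the volume is at least $1/(2\ell)$. A cut with positive demand has capacity at least $1$ and demand at most $\mathrm{vol}/4$. Hence $\Phi(w)\,\mathrm{vol}\ge4$.

At $y(S(x))$, the capacity is $\operatorname{br}(x_\omega)$ and the demand is $\mathrm{vol}\cdot m(x_\omega)(1-m(x_\omega))$. Dividing the slack of (1.1) by $\Phi(w)\,\mathrm{vol}$ gives (5.1), with $g'=g/(\Phi(w)\,\mathrm{vol})\le r$. ∎

### A.9 Proof of Lemma 5.2

An element of $\Sigma(\mathcal A_b)$ has the form $|h|^2$, where $h$ is vector-valued and has Fourier support in $\mathcal A_b$. Every set in the Fourier support of $f-|h|^2$ is a symmetric difference of two members of $\mathcal A_b$. Since $|\mathcal A_b|\le\ell2^b$,
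$$\max\big|f-|h|^2\big|\le\ell^24^b\,\mathbb E\big|f-|h|^2\big|.$$
Put $\epsilon=2^{-12}$ and $\eta=\epsilon^2/r$. It suffices to derive a contradiction from the assumption that $\big|f-|h|^2\big|\le\eta$ everywhere.

**Norms.** Identify subsets of $[\ell]$ with their indicator vectors, and let $u(I)=h(I)-h(\emptyset)$. Since $f(\emptyset)=f([\ell])=0$, we have $|h(\emptyset)|\le\sqrt\eta$ and $|u([\ell])|\le2\sqrt\eta$.

If $\operatorname{br}(I)\le3$, then $|h(I)|\le2\sqrt r$, and so
$$\big||u(I)|^2-f(I)\big|\le2\eta+4\sqrt{r\eta}\le6\epsilon.\tag{A.6}$$
In particular, every prefix $[s]$ satisfies $|u([s])|^2\le2r$.

**Inner products of distant sets.** Let $I$ and $I'$ be at distance more than $b$. No member of $\mathcal A_b$ meets both, so $u(I\cup I')=u(I)+u(I')$. Also $\operatorname{br}(I\cup I')=\operatorname{br}(I)+\operatorname{br}(I')$, and hence
$$f(I\cup I')-f(I)-f(I')=2m(I)m(I').$$
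If $\operatorname{br}(I\cup I')\le3$, then (A.6) and polarization give
$$\big|\langle u(I),u(I')\rangle-m(I)m(I')\big|\le9\epsilon.\tag{A.7}$$

**Inner products of prefixes.** Let $\ell/4\le s<t\le3\ell/4$ with $t-s\ge2b$, and put $j=s+b$. No member of $\mathcal A_b$ meets both $[j]$ and $(t,\ell]$. Removing these two sets from $[\ell]$ therefore changes $h$ additively, which gives
$$u([t])=u((j,t])-u((j,\ell])+u([\ell]).$$
Take the inner product with $u([s])$. Apply (A.7) to the first two terms, and bound the third by $\sqrt{2r}\cdot2\sqrt\eta\le3\epsilon$. Since $m([s])$ and $m((t,\ell])$ are both at least $1/8$,
$$\langle u([s]),u([t])\rangle\le-m([s])\,m((t,\ell])+21\epsilon\le-\frac1{128}.$$

**The contradiction.** The indices $\ell/4,\ \ell/4+2b,\ \dots,\ 3\ell/4$ give $\nu=512r+1$ prefixes. Summing their vectors,
$$0\le\Big|\sum_su([s])\Big|^2\le2r\nu-\frac{\nu(\nu-1)}{128}=-2r\nu<0.\qquad∎$$

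### A.10 Proof of Lemma 5.3

Choose $v_1$ uniformly from the vertices of $T$ in the first layer. Choose each later vertex uniformly from the out-neighbours in $T$ of its predecessor. Each transition has probability at most $2/(\kappa\Delta)$.

For $t>b$, there is only one path from $v_{t-b}$ to a given vertex $v$ of layer $t$. Hence
$$\Pr(v_t=v\mid v_1,\dots,v_{t-b})\le\Big(\frac2{\kappa\Delta}\Big)^b=\theta.$$
For $t\le b$, there are $\Delta^{t-1}$ paths from the first layer to $v$, so $\Pr(v_t=v)\le(2/\kappa)^t/q\le\theta$.

Thus the earlier of the two vertices is visited with probability at most $\theta$. Conditional on this event, the later one is visited with probability at most $\theta$. ∎

### A.11 Proof of Proposition 1.3

**The graph $G_n$.** For each power of two $r\le n^{1/6}$, let $b=b(r)$ be the largest integer for which $H(b,r)$ has at most $n/\log_2n$ vertices. Let $G_n$ be the disjoint union of these graphs, padded with isolated vertices.

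The graph $H(b,r)$ has $2^{12}rb\,2^{b^2+b}$ vertices. By the maximality of $b$, uniformly in $r$,
$$b=\Theta(\sqrt{\log n}),\qquad q=2^{b^2}\ge\frac nr\,2^{-\mathcal O(b)}.\tag{A.8}$$

**Choosing $T$.** Let $K$ have size $N$ and gap $g$. If $g>n^{1/6}/2$ or $N+1>n^2$, the claim is immediate. Otherwise, let $r$ be the power of two in $[g,2g)$, and work in $H(b(r),r)$.

Factor the functions $f_\omega$ of Lemma 5.1 by Lemma 2.1. Apply Theorem 2.2 to the variables indexed by $V(\mathcal B)$, with $k=p=2$ and $\kappa=1/(144\log(2n))$.

By the Chernoff bound, $T$ fails to be $\kappa$-rich with probability at most $(n+1)e^{-\kappa\Delta/8}$. This is $o(1)$, because $\Delta=2^{\Theta(\sqrt{\log n})}$. By Markov's inequality, we can therefore fix a $\kappa$-rich set $T$ with
$$\sum_A(1+|A|)^2\|R_A\|^2\le4.$$

**Choosing the path.** For a full path $\omega$ inside $T$, let $\mu(\omega)$ be the sum of $\|R_A\|^2$ over the sets $A$ that contain two vertices of $\omega$ at least $b$ layers apart. Under the distribution of Lemma 5.3,
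$$\mathbb E_\omega\,\mu(\omega)\le\theta^2\sum_A\binom{|A|}2\|R_A\|^2\le2\theta^2.$$
On the other hand, $0\le f_\omega\le r\ell$. Lemmas 2.3 and 5.2 show that every such path satisfies
$$\mu(\omega)\ge\frac{2^{-50}}{(N+1)\,r^4\ell^6\,16^b}.$$
Comparing the two bounds, and using $\ell=2^{11}rb$, $1/\kappa=\mathcal O(b^2)$ and (A.8), we obtain
$$N+1\ \ge\ \frac{2^{-51}\,q^2(\kappa/2)^{2b}}{r^4\ell^6\,16^b}\ \ge\ \frac{n^2}{r^{12}}\,2^{-\mathcal O(b\log b)}.$$
Since $r<2g$ and $b=\Theta(\sqrt{\log n})$, the proposition follows. ∎
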